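# Minimax Rates for the Optimal Box–Cox Transformations of Variables When No Model Is Assumed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the increasing transformation of a continuous response, and the transformations of a fixed number of predictors, that maximize the expected Box–Cox log-likelihood of an additive regression. No regression model is assumed to hold. Suppose that the joint law satisfies boundedness and nondegeneracy conditions and that the optimal transformations of the predictors have Hölder smoothness $p$. We show that the minimax $L^2$ rate for the transformation of the response is $(\log\log n/n)^{1/2}$ if $p>1/2$, and $n^{-p+o(1)}$ if $p\le1/2$. This transformation need not be smooth. One estimate, which does not depend on $p$, attains both rates, and for $p>1/2$ it is pointwise asymptotically normal at the rate $n^{-1/2}$.

*Key words and phrases.* ACE, backfitting, Box–Cox transformation, minimax rate, misspecification, ranks.

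## 1. Introduction

Box and Cox (1964) chose the scale of a response by likelihood, within a family of powers. Breiman and Friedman (1985) removed both the family and the model. For a random vector $(Y,X_1,\dots,X_d)$ they minimized $e^2=E\{h(Y)-\phi(\mathbf X)\}^2$ over additive $\phi=\phi_1+\dots+\phi_d$ and standardized $h$. Burman (1991) proved that splines estimate these transformations at the univariate rate $n^{-p/(2p+1)}$, assuming smoothness $p$ of the minimizers only.

This generality has a price. The minimizer need not be unique or monotone, and it does not recover a regression model that happens to be true [Tibshirani (1988), Buja (1990)]. Indeed, if $h(Y)=\phi(\mathbf X)+\varepsilon$ with independent normal error and bounded nonconstant $\phi$, optimality would make the unbounded variable $h(Y)$ proportional to the bounded variable $E\{\phi(\mathbf X)|Y\}$. Also, the scale of the response is no longer estimated at a parametric rate.

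We ask whether one can allow arbitrary transformations, assume no model, and still find the scale with parametric accuracy. We restore the Jacobian of Box and Cox and let $(h^*,\phi^*)$ minimize

$$\tfrac12E\{h(Y)-\phi(\mathbf X)\}^2-E\log h'(Y)\tag{1.1}$$

over increasing $h$ and additive $\phi$. After optimizing a common scale factor, (1.1) equals, up to a constant, $\frac12\log e^2$ plus the Kullback–Leibler divergence of the standardized $h(Y)$ from the standard normal law. The target therefore differs from that of Breiman and Friedman.

We impose conditions on the joint law that are implied by Burman's. The target is then unique, and it is the true pair when the normal model holds. We also assume that the $\phi_j^*$ have smoothness $p$, but assume no smoothness of $h^*$. We prove that the minimax $L^2$ rate for $h^*$ is

$$(\log\log n/n)^{1/2}\quad\text{if }p>\tfrac12,\qquad\qquad n^{-p+o(1)}\quad\text{if }p\le\tfrac12 .$$

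The loss includes the tails. For every $p$ this rate is faster than $n^{-p/(2p+1)}$, so spline estimates of the $\phi_j^*$ behave to first order as if $h^*$ were known. For $p>1/2$ we also obtain a pointwise central limit theorem.

The criterion itself is not new. Ramsay (1988) used the Jacobian with monotone splines, and Hothorn, Möst and Bühlmann (2018) developed likelihood theory for finite bases. Hernandez and Johnson (1980) studied the limit of the power transformation estimate when the model is false. Wang and Marzouk (2022) obtained density estimation rates from related criteria.

Root-$n$ estimation of an unspecified transformation is known when a transformation model is true. See Horowitz (1996) and Chen (2002) for linear regression, and Chiappori, Komunjer and Kristensen (2015) for smooth nonparametric regression. These papers allow an unknown error law, and they estimate a differentiable transformation on compact sets. Li, Tian, Zeng and Shepherd (2023) treat maximum likelihood in a linear model after censoring both tails. Linton, Sperlich and Van Keilegom (2008) treat additive regression with a parametric transformation. We know of no earlier minimax result or root-$n$ limit theorem for the unrestricted minimizer of (1.1) without a model.

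Section 2 treats the population problem. Section 3 gives the estimates and the main results. Section 4 reduces the upper bound to three technical theorems, which are proved in Sections 5, 6a and 6b. Sections 7 and 8 prove the limit theorem and the lower bounds.

## 2. Some basic results

Let $Y$ have a continuous distribution function $F$, put $U=F(Y)$, and let $\mathbf X\in[0,1]^d$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(P)$. Let $H_{\mathbf X}$ be the space of sums $\sum\phi_j(X_j)$ of centered square integrable functions, and let $P_{\mathbf X}$ be the projection on it. Fix $B\ge2$.

**Assumption 1.** For centered $\phi_j$, $\sum\|\phi_j\|^2\le B\|\sum\phi_j\|^2$, so that $H_{\mathbf X}$ is closed. Also,
$$\lambda_1=\sup\{\|P_{\mathbf X}h(Y)\|^2:\ Eh(Y)=0,\ \|h\|=1\}<1 .$$

Writing $h=a\circ F$ changes (1.1) by a constant in smooth cases, and leads to a definition that needs no density of $Y$.

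**Definition 2.1.** Let $\mathcal A$ be the set of nondecreasing $a\in L^2(0,1)$ with $\int a=0$, and let $a'$ be the almost everywhere derivative. Put
$$J(a,\phi)=\tfrac12\|a(U)-\phi(\mathbf X)\|^2-\int_0^1\log a'(u)\,du .$$
If $(a^*,\phi^*)$ minimizes $J$ on $\mathcal A\times H_{\mathbf X}$, we call $h^*=a^*\circ F$ and $\phi^*$ the *optimal Box–Cox transformations*. We write $Z=h^*(Y)$ and $r=Z-\phi^*(\mathbf X)$.

**Theorem 2.2.** *Let Assumption 1 hold.*

(a) *The minimizer exists and is unique, and $\phi^*=P_{\mathbf X}Z$.*

(b) *If $h(Y)=\phi(\mathbf X)+\varepsilon$, with $h$ increasing, $\phi\in H_{\mathbf X}$, and $\varepsilon$ standard normal and independent of $\mathbf X$, then $(h^*,\phi^*)=(h,\phi)$ a.s.*

(c) *If $|\phi^*|\le dB$, then $a^*$ is an increasing bijection onto $\mathbb R$, and $Z$ has a positive density $g$ with*
$$g(z)=E[r1\{Z>z\}],\qquad g'(z)/g(z)=-E(r|Z=z),\qquad |g'(z)/g(z)+z|\le dB\quad\text{a.e.}\tag{2.1}$$

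**Proof.** By Fubini's theorem, for centered $V\in L^2$ and $a\in\mathcal A$,
$$E[Va(U)]=\int E[V1\{U>u\}]\,da(u).\tag{2.2}$$

(a) Taking $V=U-\frac12$ gives $\int u(1-u)a'\le\|a\|$. Jensen's inequality then gives $\int\log a'\le2+\log\|a\|$. Hence
$$J_1(a):=J(a,P_{\mathbf X}a)\ge\tfrac12(1-\lambda_1)\|a\|^2-\log\|a\|-2 .$$
So a minimizing sequence has a subsequence $a_n$ converging weakly to some $a\in\mathcal A$.

By the theorem of Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. Apply it to $u(1-u)a_n'$. Since $J_1$ is convex, we may replace $a_n$ by the corresponding means and assume $a_n'\to v$ a.e. Testing against nonnegative smooth functions and using Fatou's lemma gives $da\ge v\,du$, so $a'\ge v$. The functions $\log^+\{u(1-u)a_n'\}$ are uniformly integrable, so $\limsup\int\log a_n'\le\int\log a'$. Thus $a$ is a minimizer. It is unique because $\lambda_1<1$ makes $J_1$ strictly convex.

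(b) Here $h(Y)=a(U)$, where $a$ is the quantile function of $h(Y)$. The density of $h(Y)$ at $z$ is $E[\varepsilon1\{h(Y)>z\}]$, so $E[\varepsilon1\{U>u\}]=1/a'(u)$. For $\tilde a\in\mathcal A$, (2.2) gives
$$\langle\varepsilon,\tilde a-a\rangle\ge\int(\tilde a'/a'-1)\ge\int\log(\tilde a'/a').$$
Since $\varepsilon\perp H_{\mathbf X}$,
$$J(\tilde a,\tilde\phi)-J(a,\phi)\ge\tfrac12\|\tilde a-a-(\tilde\phi-\phi)\|^2.\tag{2.3}$$

(c) Let $s(u)=E[r1\{U>u\}]$, which is locally Lipschitz. Replace $da^*$ by $(1+tf)\,da^*$, with $f$ bounded and compactly supported, and differentiate at $t=0$. By (2.2), $s\,da^*=du$. So $1/s$ is locally integrable, which forces $s>0$ on $(0,1)$, and $da^*=du/s$.

If $a^*$ were bounded above, then $s(u)=O(1-u)$ and $\int^1du/s=\infty$, a contradiction. The lower end is similar. Therefore $g(a^*(u))=s(u)$, which is the first identity in (2.1). Differentiation gives the rest. □

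Let $G$ be the distribution function of $Z$, and put $\Theta=\min(G,1-G)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

**Lemma 2.3.** *Under (2.1), with constants depending only on $dB$,*
$$g(z)\asymp(1+|z|)\Theta(z),\qquad \log\{1/\Theta(z)\}=z^2/2+O(1+|z|),\qquad \log\{1/\Theta(z)\}\asymp(1+|z|)^2.$$
*Also $E\{(Z-z)^2|Z>z\}\lesssim1$ when $G(z)\ge\frac12$, and similarly in the lower tail.*

**Proof.** For $x\ge0$, the ratio $g(z+x)/g(z)$ lies between $\exp(-zx-x^2/2\pm dBx)$. Integrate this bound and its mirror image. In particular $g(0)\asymp1$ and the median is bounded. □

## 3. Estimates of the optimal transformations and rates of convergence

**Assumption 2.** Each $X_j$ has a density with values in $[1/B,B]$. If $W$ is $Y$ or $X_l$ with $l\ne j$, then $|E\{f(W)|X_j\}|\le B\|f(W)\|$ a.s. for all $f$.

**Assumption 3.** Let $p>0$ and let $p'$ be the largest integer less than $p$. Each $\phi_j^*$ and its first $p'$ derivatives are bounded by $B$, and the $p'$th derivative is Hölder with exponent $p-p'$ and constant $B$.

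Let $\mathcal P_p$ be the class of laws satisfying Assumptions 1–3. Assumptions 1 and 2 hold for some $B$ under Assumptions 1, 2 and 4 of Burman (1991); see Proposition 5.2 of Breiman and Friedman (1985). The condition on $W=Y$ also holds, for some $B$, in the normal model with bounded $\phi$.

Consider an i.i.d. sample $(Y_i,\mathbf X_i)$, $i\le n$. For $z\in\mathbb R^n$, let $|z|$ be the Euclidean norm, let $z_{(i)}$ be the coordinate belonging to the $i$th smallest response, and put $\nabla z_i=z_{(i+1)}-z_{(i)}$. We identify a function with its vector of sample values. Like the ACE algorithm, our estimate alternates between two steps.

*The regression step.* Let $k=\lfloor n/(\log n)^6\rfloor$ and $L=\lceil(\log n)^2\rceil$. After discarding fewer than $3L$ observations, we assume that $3L$ divides $n$. Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=n/3$, indexed modulo 3, and split each part into $L$ equal batches. Divide $[0,1]$ into $k$ equal intervals. For a set $D$ of observations put
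$$K(\mathbf x,\mathbf x')=\frac{k}{dB}\,\#\{j:\ x_j,x_j'\text{ lie in the same interval}\},\qquad K_Dz=\frac1{|D|}\sum_{i\in D}K(\cdot,\mathbf X_i)z_i .$$
For $a=1,2,3$, list the batches of $\mathcal D_{a+2}$ as $D_1,\dots,D_L$ and compute
$$f^0=0,\qquad f^s=f^{s-1}+K_{\mathcal D_{a+1}}z-K_{D_s}f^{s-1},\qquad s=1,\dots,L.\tag{3.1}$$
This is damped backfitting with a fresh batch at each pass. Let $F_az$ be the average of $f^L$ over the $L$ cyclic shifts of the list. Define the $n\times n$ matrix $T$ by $(Tz)_i=(F_az)(\mathbf X_i)$ for $i\in\mathcal D_a$.

*The transformation step.* Let
$$\mathcal C=\Big\{z:\ \sum z_i=0,\ \nabla z_i\ge0,\ z_{(n)}-z_{(1)}\le4(\log n)^{1/2}\Big\},$$
$$\Psi(x)=\arg\min_{z\in\mathcal C}\Big\{\tfrac12|z-x|^2-\sum_{i<n}\log\nabla z_i\Big\}.\tag{3.2}$$
This is a strictly convex problem, and it involves no smoothing.

Put $z^0=0$, $z^\nu=\Psi(Tz^{\nu-1})$ and $\hat z=z^{3L}$. The estimate of $h^*$ is
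$$\hat h(y)=\hat z_{(i)},\qquad i=\max(1,\#\{l:Y_l\le y\}).$$

Finally, regress $\hat z$ by least squares on additive splines of fixed degree at least $p$, with $k_1\asymp n^{1/(2p+1)}$ equally spaced knots. Let $\hat\phi_j$ be the fitted components, centered at their sample means. Let $\hat\phi_j^{\,\rm or}$ be the components obtained from the unobservable $Z_i$ in place of $\hat z_i$.

**Theorem 3.1.** *Let $p>0$ and*
$$\epsilon_n=\Big(\frac{\log\log n}{n}\Big)^{1/2}+\Big(\frac{(\log n)^6}{n}\Big)^p .$$
*Uniformly over $\mathcal P_p$:*

(a) $\|\hat h-h^*\|=O_P(\epsilon_n)$;

(b) $\|\hat\phi_j-\hat\phi_j^{\,\rm or}\|=O_P(\epsilon_n)=o_P(n^{-p/(2p+1)})$ *and* $\|\hat\phi_j-\phi_j^*\|=O_P(n^{-p/(2p+1)})$.

To state the limit law, fix $y_0$ with $0<F(y_0)<1$ and put $z_0=h^*(y_0)$. Let $\mathcal H$ be the Hilbert space of locally absolutely continuous $f$ with $Ef(Z)^2+Ef'(Z)^2<\infty$. Since $\lambda_1<1$, the Riesz theorem gives a unique centered $\psi\in\mathcal H$ such that
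$$E[\{\psi(Z)-P_{\mathbf X}\psi\}f(Z)]+E[\psi'(Z)f'(Z)]=f(z_0)-Ef(Z),\qquad f\in\mathcal H.\tag{3.3}$$

**Theorem 3.2.** *Let $p>1/2$ and fix $P\in\mathcal P_p$. Then*
$$n^{1/2}\{\hat h(y_0)-h^*(y_0)\}=n^{-1/2}\sum_{i=1}^n\big[\psi'(Z_i)-r_i\{\psi(Z_i)-(P_{\mathbf X}\psi)(\mathbf X_i)\}-Z_i\big]+o_P(1).$$
*The summands have mean zero and finite variance, so the limit is normal.*

**Theorem 3.3.** *For each $p>0$ there are $c,C>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{P\in\mathcal P_p}P\Big\{\|\tilde h-h^*\|\ge c\max\Big[\Big(\frac{\log\log n}n\Big)^{1/2},\ n^{-p}e^{-C\sqrt{\log n}}\Big]\Big\}\ge\frac18,$$
*where the infimum is over all estimates.*

Thus the rate is exact for $p>1/2$, and the threshold $1/2$ cannot be lowered. For $p\le1/2$ the exponent is exact, but a factor $n^{o(1)}$ remains undetermined.

**Remarks.** (a) Nothing is assumed about the smoothness of $E\{f(Y)|X_j\}$ for general $f$. The approximation error therefore enters at first order, and $k$ must be nearly $n$ when $p$ is near $1/2$. The recursion (3.1) avoids the bias of order $k/n$ that ordinary least squares can have. Its logarithmic factors were chosen for the proof and are not practical recommendations.

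(b) Removing such a bias by a Neumann series comes from the theory of higher order influence functions [Robins, Li, Tchetgen and van der Vaart (2008), Liu, Mukherjee, Newey and Robins (2017)]. Separate subsamples for separate factors appear in Newey and Robins (2018), and Neumann series with fresh samples in Agarwal, Bullins and Hazan (2017).

(c) The factor $\log\log n$ is familiar from the Wasserstein distance of a normal sample [Bobkov and Ledoux (2019)]. The second lower bound matches moments, as in Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) have a lower bound with a factor $e^{-C\sqrt{\log n}}$ for variance estimation under a rough design.

(d) Since $\phi_j^*=E(Z-\sum_{l\ne j}\phi_l^*|X_j)$, Assumption 3 follows from smoothness of conditional densities, as in Remark (c) of Burman (1991).

## 4. Three auxiliary results

Put $\tau=(\log n)^{-3/2}$. For $1\le i<n$ let
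$$j_i=\min(i,n-i),\qquad \ell_i=\{\log(n/j_i)\}^{1/2},\qquad w_i=j_i\ell_i .$$
Then $w_i$ increases with $j_i$, and $\sum j_i/w_i^2\asymp\log\log n$. For $x\in\mathbb R^n$ with mean $\bar x$, put $S_i(x)=\sum_{l>i}(x_{(l)}-\bar x)$.

We compare $\hat z$ with the vector $q$ of quantiles defined by
$$q_{(i)}=G^{-1}\{(i-\tfrac12)/n\},\qquad q^\circ=q-\bar q\mathbf 1,\qquad b_i=\nabla q_i .$$
By Lemma 2.3, $b_i\asymp1/w_i$ and the range of $q$ is at most $(8\log n)^{1/2}+C$. So $q^\circ\in\mathcal C$ for large $n$.

Suppose that $f$ has total variation $V$ on $[q_{(1)},q_{(n)}]$ and a bounded Lipschitz constant outside this interval. Comparing $f$ with $f(q_{(i)})$ on the $i$th quantile interval gives
$$\Big|\sum f(q_i)-nEf(Z)\Big|\le V+C.\tag{4.1}$$
In particular $n\bar q=O\{(\log n)^{1/2}\}$.

For $z\in\mathcal C$ with positive spacings put
$$t_i=\nabla z_i/b_i,\qquad H(z)=\sum_{i<n}(t_i-1)^2/t_i .$$
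Call weights $\mu_1,\dots,\mu_n\ge0$ *regular* if, for every $i$, the first $i$ of them and the last $i$ of them each sum to at most $C_0i$, where $C_0\ge1$. Our first result is deterministic.

**Theorem 4.1.** *Suppose that $\|T\|\le1+C_0\tau$ and $q^\circ-Tq^\circ=R+v$. Put $e_i=1-b_iS_i(R)$. Suppose that, for some $\gamma,\eta\in(0,1)$,*
$$\max e_i\le1-\gamma,\qquad 1+\sum e_i^2+|v|^2\le\rho^2\le n^{1-2\eta}.$$
*Then, for large $n$, all $\nu\ge L$ and all regular weights,*
$$H(z^\nu)+\sum\mu_i(z^\nu-q^\circ)_{(i)}^2\lesssim\rho^2 .$$
*If also $\rho^2\le(\log n)^{1/4}$, then $|z^{3L}-z^{3L-1}|\le1/n$. The constants depend only on $C_0,\gamma,\eta$ and $dB$.*

Let $\mathcal V$ be the space of additive functions whose components are constant on the $k$ intervals, and let $P_k$ be the $L^2(P)$ projection on it. Put
$$\bar\phi=P_kZ=P_k\phi^*,\qquad \Delta_a=F_aZ-\bar\phi .$$
Let $\Delta$ be the vector with entries $\Delta_a(\mathbf X_i)$, $i\in\mathcal D_a$. For $x\in\mathbb R^n$ define $Q_ax\in\mathcal V$ by
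$$\langle f,Q_ax\rangle=m^{-1}\sum_{i\in\mathcal D_a}f(\mathbf X_i)x_i,\qquad f\in\mathcal V.$$
Norms and inner products of random functions are taken with the data fixed.

**Theorem 4.2.** *There is an event $\mathcal E$, with probability tending to one uniformly over $\mathcal P_p$, such that the following hold.*

(a) *On $\mathcal E$, $\|T\|\le1+C\tau$, and $\|F_ax-Q_{a+1}x\|\lesssim\tau n^{-1/2}|x|$ and $\|Q_ax\|\lesssim n^{-1/2}|x|$ for all $x$.*

(b) *On $\mathcal E$, $\|\Delta_a\|_\infty\lesssim\tau$.*

(c) *For each $W\in L^2(P)$,*
$$m\sum_a\langle W,\Delta_a\rangle=\sum_{i=1}^n(P_kW)(\mathbf X_i)\{Z_i-\bar\phi(\mathbf X_i)\}+\mathrm{Rem}.$$
*The sum on the right has second moment at most $Cn\|W\|^2$, and $E(\mathrm{Rem}^21_{\mathcal E})\le Cn\|W\|^2/\log n$.*

Partition $\mathbb R$ at $Z_{(2)},\dots,Z_{(n)}$ into intervals $\mathcal I_1,\dots,\mathcal I_n$.

**Theorem 4.3.** *Take $R=r-\Delta$. For each $\alpha>0$ there are $C_0,C,\gamma>0$ such that, for large $n$ and every $P\in\mathcal P_p$, the following hold with probability at least $1-\alpha$. The weights $\mu_i=n\int_{\mathcal I_i}dG$ are regular, $\max e_i\le1-\gamma$, and*
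$$\sum e_i^2+|q-Z|^2+n\sum_i\int_{\mathcal I_i}(q_{(i)}-z)^2\,dG(z)\le C\log\log n .$$

We use the following consequence of the matrix Chernoff inequality [Tropp (2012)]. Consider a function space of dimension at most $n$ in which $\|f\|_\infty^2\lesssim k\|f\|^2$. Let $P_D$ be the empirical measure of a subsample with $k\log n/|D|\to0$. With probability at least $1-1/n$, all $f$ in the space satisfy
$$|P_Df^2-\|f\|^2|\lesssim(k\log n/|D|)^{1/2}\|f\|^2.\tag{4.2}$$
By Assumptions 1 and 2, this applies to $\mathcal V$, and to the additive splines with $k_1$ in place of $k$.

**Proof of Theorem 3.1.** (a) Since $Z-TZ=r-\Delta+(\phi^*-\bar\phi)$, we have $q^\circ-Tq^\circ=R+v$ with
$$v=(1-T)(q^\circ-Z)+(\phi^*-\bar\phi).$$
Now $\|\phi^*-\bar\phi\|\lesssim k^{-\min(p,1)}$. By Theorems 4.2 and 4.3 and Markov's inequality, Theorem 4.1 applies with $\rho^2=Cn\epsilon_n^2$, outside an event of arbitrarily small probability.

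When a new observation has $Z\in\mathcal I_i$, almost surely
$$\hat h(Y)-h^*(Y)=(\hat z-q^\circ)_{(i)}+(q_{(i)}-Z)-\bar q.$$
The weights of Theorem 4.3 now give (a). Unit weights give $|\hat z-Z|=O_P(n^{1/2}\epsilon_n)$.

(b) By (4.2) and Assumption 1, with probability tending to one the $j$th component fitted to any vector $x$ has norm at most $Cn^{-1/2}|x|$. Taking $x=\hat z-Z$ proves the first claim.

The rest is the argument of Stone (1985). Choose an additive spline $s$ whose components are uniformly within $Ck_1^{-p}$ of the $\phi_j^*$ [de Boor (1978)]. Write $Z=s+(\phi^*-s)+r$. The fit reproduces $s$, and centering changes its components by $O_P(n^{-1/2}+k_1^{-p})$. The second term contributes $O_P(k_1^{-p})$.

For an orthonormal spline basis $\{f_l\}$, we have $Erf_l=0$ and $\sum f_l^2\lesssim k_1$. The squared norm of the fit to $r$ is at most $C\sum_l\{n^{-1}\sum_ir_if_l(\mathbf X_i)\}^2=O_P(k_1/n)$. □

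## 5. Proof of Theorem 4.1

The next lemma shows that the Jacobian term alone controls the error. It takes the place of an eigenvalue gap.

**Lemma 5.1.** *Let $z\in\mathcal C$, $\delta=z-q^\circ$ and $H=H(z)$. For regular weights, $\sum\mu_i\delta_{(i)}^2\lesssim H(\log n)^{1/2}$. If $H\le n^{1-\eta}$, then $\sum\mu_i\delta_{(i)}^2\lesssim H$.*

**Proof.** Put $M_j=\sum_{i:j_i\ge j}|\nabla\delta_i|$ and $\delta_*=\delta_{(\lceil n/2\rceil)}$. For $j\le n/2$, both $\delta_{(j)}$ and $\delta_{(n+1-j)}$ are within $M_j$ of $\delta_*$. Since $M_j$ decreases, summation by parts gives $\sum\mu_i(\delta_{(i)}-\delta_*)^2\lesssim\sum M_j^2$. Since $\sum\delta_i=0$, we also have $n\delta_*^2\le\sum(\delta_i-\delta_*)^2$. Hence
$$\sum\mu_i\delta_{(i)}^2\lesssim\sum_jM_j^2.\tag{5.1}$$

Now $|\nabla\delta_i|=b_i|t_i-1|$. Split $M_j=M_j'+M_j''$ according to whether $t_i\le2$ or $t_i>2$. Hardy's inequality $\sum_j(\sum_{l\ge j}x_l/l)^2\le4\sum x_l^2$ and the bound $b_i\lesssim1/j_i$ give
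$$\sum M_j'^2\lesssim\sum_{t_i\le2}(t_i-1)^2\le2H .$$
For $t>2$ we have $t-1\le2(t-1)^2/t$. Together with the range constraint, this gives
$$M_j''\lesssim\min\Big[(\log n)^{1/2},\ \frac{H}{j\{\log(n/j)\}^{1/2}}\Big].$$
The inequality $\sum_j\min(x,y/j)^2\le2xy$ proves the first claim. It also shows that the indices $j\le n^{1-\eta}$ contribute $O(H)$ to $\sum M_j''^2$. The remaining indices contribute $O(H^2/n^{1-\eta})$. □

**Proof of Theorem 4.1.** Write $\delta=z^\nu-q^\circ$, $\delta^-=z^{\nu-1}-q^\circ$ and $H=H(z^\nu)$. Since $q^\circ\in\mathcal C$, optimality in (3.2) gives
$$\delta^\top(\delta-T\delta^-+R+v)\le\sum\frac{t_i-1}{t_i}=\sum(t_i-1)-H .$$
Summation by parts gives $\delta^\top R=\sum\nabla\delta_i\,S_i(R)=\sum(t_i-1)(1-e_i)$. Therefore
$$|\delta|^2-\delta^\top T\delta^-+H\le\sum(t_i-1)e_i+\rho|\delta|.$$

For $t>0$ and $e\le1-\gamma$,
$$(t-1)e\le(1-\gamma/2)(t-1)^2/t+e^2/\gamma .$$
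For $t\ge2/\gamma$ this follows from $e\le(1-\gamma/2)^2$. For $t<2/\gamma$ it follows from $(t-1)e\le(t-1)^2/(2t)+te^2/2$. We obtain
$$|\delta|^2+\gamma H\le(1+C_0\tau)^2|\delta^-|^2+2\rho^2/\gamma+2\rho|\delta|.\tag{5.2}$$
Whenever $\gamma H\ge2\theta|\delta|^2$, with $\theta\le1$ and $\tau=o(\theta)$, it follows that
$$|\delta|^2\le(1-\theta/4)|\delta^-|^2+C\rho^2/\theta.\tag{5.3}$$

By Lemma 5.1 we may always take $\theta=c(\log n)^{-1/2}$. Since $|q^\circ|^2\le16n\log n$, this gives $|\delta|^2\lesssim\rho^2\log n$, and so $|\delta|^2\le n^{1-\eta}$, for all $\nu\ge L/2$.

For these $\nu$ we have $H\ge c|\delta|^2$, by the lemma if $H\le n^{1-\eta}$ and trivially otherwise. So (5.3) holds with a constant $\theta$, and $|\delta|^2\lesssim\rho^2$ for $\nu\ge L-1$. Now (5.2) gives $H\lesssim\rho^2$ for $\nu\ge L$, and the lemma gives the weighted bound.

For the last claim, note that $t_i\le2+H\lesssim\rho^2$ for $\nu\ge L$. Put $x^\nu=z^{\nu+1}-z^\nu$. Adding the optimality conditions for two successive iterates gives
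$$|x^\nu|^2+\sum_i\frac{(\nabla x^\nu_i)^2}{\nabla z_i^{\nu}\,\nabla z_i^{\nu+1}}\le (x^\nu)^\top Tx^{\nu-1}.$$
By (5.1) and Hardy's inequality, the sum is at least $c\rho^{-4}|x^\nu|^2$. Thus $|x^\nu|\le\{1-c(\log n)^{-1/2}\}|x^{\nu-1}|$ for $\nu\ge L$, which suffices. □

## 6a. Proof of Theorem 4.2

Define the population operator $(KW)(\mathbf x)=E\{K(\mathbf x,\mathbf X)W\}$. If $I_j$ is the interval containing $x_j$, then
$$(KW)(\mathbf x)=\sum_j\alpha_j(x_j)E(W|X_j\in I_j),\qquad \alpha_j(x_j)=\frac{kP(X_j\in I_j)}{dB}\in\Big[\frac1{dB^2},\frac1d\Big].$$
The operator $K$ is self-adjoint, and $K=KP_k$.

**Lemma 6.1.** *There is $\kappa<1$, not depending on $k$, such that for $f\in\mathcal V$ and $s\ge0$,*
$$\|(1-K)^sf\|\le\kappa^s\|f\|,\qquad \|(1-K)^sf\|_\infty\lesssim\kappa^s\|f\|_\infty .$$
*Moreover $\|P_kW\|_\infty\lesssim\max_j\|E(W|X_j)\|_\infty$.*

**Proof.** Let $P_{kj}$ be the projection on the step functions of $X_j$. Then $\langle f,Kf\rangle$ lies between $(dB^2)^{-1}$ and $d^{-1}$ times $\sum\|P_{kj}f\|^2$.

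Write $f=Ef+\sum f_j$ with centered $f_j$. By Assumption 1,
$$\|f\|^2=(Ef)^2+\sum\langle P_{kj}f,f_j\rangle\lesssim\|f\|\Big(\sum\|P_{kj}f\|^2\Big)^{1/2}.$$
So the spectrum of $K$ on $\mathcal V$ lies in $[c,1]$, which proves the first bound.

By Assumption 2, $E(f|X_j\in I_j)=f_j(x_j)+O(\|f\|)$. Hence the centered $j$th component of $(1-K)f$ has sup norm at most
$$\{1-(dB^2)^{-1}\}\|f_j\|_\infty+C\|f\|.$$
On the cube, $\|f_j\|_\infty\le2\|f\|_\infty$. Iterating and using the first bound proves the second, after increasing $\kappa$. Finally, $P_kW=\sum_{s\ge0}(1-K)^sKW$. □

In particular $\bar\phi$ is uniformly bounded. Assumption 2 and Lemma 2.3 give $E(|Z|^l|X_j)\le C^ll!$. Together with Assumption 1, this yields
$$E\{f(\mathbf X)^2Z^2\}\lesssim\|f\|^2,\qquad f\in\mathcal V.\tag{6.1}$$

**Proof of (a).** For a batch $D$ we have $k\log n/|D|\lesssim\tau^2$. Include in $\mathcal E$ the event that (4.2) holds for all batches. It then holds with error $C\tau$ for the three parts. The identity
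$$\langle f,K_Dx\rangle=P_D\{(Kf)\,x\},\qquad f\in\mathcal V,\tag{6.2}$$
shows that $\|K_D-K\|\lesssim\tau$ on $\mathcal V$, and that $K_{\mathcal D_a}=KQ_a$. By the Cauchy–Schwarz inequality,
$$\|Q_ax\|^2\le(1+C\tau)P_{\mathcal D_a}x^2.$$

Solving (3.1) with input $x$ gives
$$f^L=\sum_{s=0}^{L-1}(1-K_{D_L})\cdots(1-K_{D_{L-s+1}})\,KQ_{a+1}x .$$
The product of $s$ factors differs from $(1-K)^s$ by at most $Cs\tau(\kappa+C\tau)^{s-1}$ in norm. Also $\kappa^L$ is smaller than any power of $1/n$. Hence $\|F_ax-Q_{a+1}x\|\lesssim\tau\|Q_{a+1}x\|$. Finally,
$$|Tx|^2=m\sum_aP_{\mathcal D_a}(F_ax)^2\le(1+C\tau)\,m\sum_aP_{\mathcal D_{a+1}}x^2=(1+C\tau)|x|^2 .\qquad\square$$

**Proof of (b).** Fix $a$ and a cyclic shift, and take $z=Z$ in (3.1). Put
$$\xi=K_{\mathcal D_{a+1}}Z-KZ,\qquad \xi_s=(K_{D_s}-K)f^{s-1}.$$
Since $KZ=K\bar\phi$,
$$f^s-\bar\phi=-(1-K)^s\bar\phi+\sum_{l=1}^s(1-K)^{s-l}(\xi-\xi_l).\tag{6.3}$$

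The function $f^{s-1}$ is independent of $D_s$. Bernstein's inequality, applied to each of the $dk$ intervals, shows that each of the bounds $\|\xi\|_\infty\le C\tau$ and $\|\xi_s\|_\infty\le C\tau\|f^{s-1}\|_\infty$ fails with probability at most $1/n$. Include all $O(L^2)$ of these bounds in $\mathcal E$.

By (6.3) and Lemma 6.1, $\max_s\|f^s\|_\infty\le C+C\tau\max_s\|f^s\|_\infty$. So this maximum is bounded, and
$$\|f^s-\bar\phi\|_\infty\le C(\kappa^s+\tau).\tag{6.4}$$
Take $s=L$ and average over the shifts. □

**Proof of (c).** Put $u_s=K(1-K)^{L-s}P_kW$. Then $\|u_s\|\le\kappa^{L-s}\|W\|$, and $u=\sum_{s=1}^L u_s$ is within $\kappa^L\|W\|$ of $P_kW$. By (6.2) and (6.3), up to $O(\kappa^L\|W\|)$,
$$\langle W,f^L-\bar\phi\rangle=(P_{\mathcal D_{a+1}}-P)(uZ)-\sum_s(P_{D_s}-P)(u_s\bar\phi)-\sum_s(P_{D_s}-P)\{u_s(f^{s-1}-\bar\phi)\}.$$
The average of the first sum over the shifts is exactly $(P_{\mathcal D_{a+2}}-P)(u\bar\phi)$.

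In the $s$th term of the last sum, insert the indicator that (6.4) holds for $f^{s-1}$. This changes nothing on $\mathcal E$, and the indicator is independent of $D_s$. The resulting sum has $L^2$ norm at most
$$C(L/n)^{1/2}\|W\|\sum_s\kappa^{L-s}(\kappa^{s-1}+\tau)\lesssim(n\log n)^{-1/2}\|W\| .$$

Now multiply by $m$, sum over $a$, and use $Eu(Z-\bar\phi)=0$. By (6.1), we may replace $u$ by $P_kW$, and the leading sum has the stated second moment. □

## 6b. Proof of Theorem 4.3

Represent uniform order statistics as ratios of sums of exponential variables. The strong law shows that, with probability at least $1-\alpha/2$,
$$nG(Z_{(i)})\asymp i,\qquad n\{1-G(Z_{(i)})\}\asymp n+1-i,\qquad 1\le i\le n,\tag{6.5}$$
with constants depending on $\alpha$. We work on this event. It implies that the weights $\mu_i$ are regular.

Let $G_n$ be the empirical distribution function of the $Z_i$, and put
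$$N(z)=n\{G_n(z)-G(z)\},\qquad \chi_z(x)=G(z)-1\{x\le z\}.$$
For a process $M$, let $M_l$ be the supremum of $|M|$ over the block $\{z:2^{l-1}<n\Theta(z)\le2^l\}$. Call $M$ *tame* if $EM_l^2\lesssim2^l$ for all $l$.

Under (6.5), the interval $[Z_{(i)},Z_{(i+1)}]$ meets only blocks with $2^l\asymp j_i$. For these blocks $w_i^2\asymp4^l\log(4n/2^l)$. Summing over the blocks with $c\le2^l\le n$, we find for a tame process that
$$\sum_{i<n}\frac{M(Z_{(i)})^2}{w_i^2}\lesssim\sum_l\frac{M_l^2}{2^l\log(4n/2^l)}=O_P(\log\log n),\tag{6.6}$$
$$\max_{i<n}\frac{M(Z_{(i)})^2}{w_i^2}\lesssim\sum_l\frac{M_l^2}{4^l\log(4n/2^l)}=o_P(1).\tag{6.7}$$

**Lemma 6.2.** *Let $(V_i,Z_i)$ be at most $n$ i.i.d. pairs with $V_i$ bounded. Then $\sum\{V_i\chi_z(Z_i)-EV\chi_z\}$ is tame. In particular $N$ is tame. So is*
$$A(z)=\sum_{i=1}^n\{(r_i-z)\chi_z(Z_i)-g(z)\}.$$

**Proof.** For any square integrable $V$, symmetrization and Doob's inequality, applied in the order of the $Z_i$, give
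$$E\sup_z\Big[\sum\big(V_i1\{Z_i>z\}-EV1\{Z>z\}\big)\Big]^2\le16nEV^2 .$$
Consider the part of block $l$ above the median, with left endpoint $z_l$. There $\chi_z(Z)=1\{Z>z\}-\Theta(z)$. Applying the inequality to $V1\{Z>z_l\}$ bounds the required second moment by a constant times
$$nE[V^21\{Z>z_l\}]+n\Theta(z_l)^2EV^2 .$$
This is $O(2^l)$ for bounded $V$. By Lemma 2.3 it is also $O(2^l)$ for $V=r-z_l$.

On the block $|z-z_l|\lesssim1$, and $E(r-z)\chi_z=g(z)$ by (2.1). So $A$ is tame as well. The part below the median is symmetric. □

**Proof of Theorem 4.3.** Let $z\in[Z_{(i)},Z_{(i+1)}]$ and $\zeta\in[q_{(i)},q_{(i+1)}]$. By (6.5) and Lemma 2.3, every $x$ between them has $ng(x)\asymp w_i$ and $1+|x|\asymp\ell_i$. Also $n\{G(\zeta)-G(z)\}$ equals $N(z)+O(1)$ and is $O(j_i)$. Hence
$$|\zeta-z|\lesssim\min\{1,(|N(z)|+1)/w_i\}.\tag{6.8}$$

Block $l$ contains $O(2^l)$ observations and has probability $O(2^l/n)$. So the block sum in (6.6) bounds $|q-Z|^2$, and also the part of the integral term over $[Z_{(1)},Z_{(n)}]$. The two outer half-lines contribute $O(1)$ to that term, by (6.5), (6.8) and Lemma 2.3.

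It remains to treat the $e_i$. Take $z=Z_{(i)}$, and choose $\zeta$ with $1/b_i=ng(\zeta)$. Integrating $g'(x)=\{-x+O(1)\}g(x)$ from $z$ to $\zeta$ gives
$$1/b_i=ng(z)-zN(z)+O(|N(z)|+\ell_i).\tag{6.9}$$
For every vector $x$,
$$S_i(x)=\sum_lx_l\chi_z(Z_l)+\bar xN(z).\tag{6.10}$$
In particular
$$S_i(r)=ng(z)-zN(z)+A(z)+\bar rN(z).$$
The term $zN(z)$, which would be too large in the tails, cancels against the same term in (6.9).

Next let
$$M^a(z)=\sum_{l\in\mathcal D_a}\Delta_a(\mathbf X_l)\chi_z(Z_l)-m\langle\chi_z,\Delta_a\rangle,$$
and set it to zero when $\|\Delta_a\|_\infty>1$. Since $\Delta_a$ is independent of $\mathcal D_a$, this process is tame. On $\mathcal E$, replacing $z$ by $q_{(i)}$ in $m\langle\chi_z,\Delta_a\rangle$ costs $O(|N(z)|+1)$. Put $\beta_i=m\sum_a\langle\chi_{q_{(i)}},\Delta_a\rangle$. On $\mathcal E\cap\{|\bar r|\le1\}$ we obtain
$$|e_i|\lesssim\frac{|A(z)|+|N(z)|+\sum_a|M^a(z)|+|\beta_i|}{w_i}+\frac1{j_i}.\tag{6.11}$$

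The point $q_{(i)}$ is not random, so Theorem 4.2(c) gives $E(\beta_i^21_{\mathcal E})\lesssim j_i$. With (6.6), this gives $\sum e_i^2=O_P(\log\log n)$.

By Theorem 4.2(b), $|\beta_i|\lesssim\tau j_i$. With (6.7), the first fraction in (6.11) is $o_P(1)$ uniformly in $i$. So, with probability tending to one, $e_i\le\frac12$ whenever $j_i$ exceeds a constant $j_0$.

Finally, $R_l-\bar R=Z_l+O(1)$, and the $j_0$ extreme values at each end have magnitude at least $c(\log n)^{1/2}$. Thus $S_i(R)\ge cw_i$ for $j_i\le j_0$, which gives $e_i\le1-\gamma$. □

## 7. Proof of Theorem 3.2

Write $\approx$ for equality up to $o_P(n^{1/2})$. Put $\delta=\hat z-q^\circ$. Since $p>1/2$, Section 4 shows that $H=H(\hat z)$, $|\delta|^2$, $|q-Z|^2$ and $|\hat z-Z|^2$ are $O_P(\log\log n)$. Also $\sum(t_i-1)^2\le H(2+H)$.

Let $\tilde\delta$ interpolate the points $(q_{(i)},\delta_{(i)})$ linearly and be constant beyond them. Its slopes are $t_i-1$. Expectations involving $\tilde\delta$ are taken with the data fixed.

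*Step 1: the test function.* Let $\psi_k$ solve (3.3) with $P_k$ in place of $P_{\mathbf X}$. The bilinear forms are uniformly coercive on centered functions, and $P_k\psi\to P_{\mathbf X}\psi$. So $\psi_k\to\psi$ in $\mathcal H$. Put
$$\pi=P_k\psi_k,\qquad V=\psi_k(Z)-\pi(\mathbf X).$$

By Lemma 6.1 and Assumption 2, $\pi$ is bounded uniformly in $k$. For $M>|\psi_k(z_0)|+\|\pi\|_\infty+1$, the test function $f=(\psi_k-M)_+$ gives $E(V+1)f+Ef'^2=0$, so $f=0$. The lower bound is similar. Thus $\psi_k$ and $V$ are uniformly bounded.

Since $f(x)-Ef=\int f'(z)\chi_z(x)\,dz$, the defining equation gives
$$g(z)\psi_k'(z)=\chi_z(z_0)-E\{V\chi_z(Z)\}.\tag{7.1}$$
Hence $|\psi_k'(z)|\lesssim1/(1+|z|)$, and $W=V+r\psi_k'(Z)$ is bounded. Put $\omega(z)=E(W|Z=z)$. Differentiating (7.1) and using (2.1) shows that
$$\Lambda(z)=\psi_k'(z)-z+1\{z\ge z_0\}/g(z_0)\quad\text{is a primitive of }\omega.\tag{7.2}$$
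In particular $\psi_k'$ is Lipschitz on each side of $z_0$.

*Step 2: the estimating equation.* With probability tending to one, the range constraint is inactive at $\hat z$. Put $x_l=\psi_k(q_l)$ and differentiate (3.2) in the direction $x-\bar x\mathbf 1$. Use (4.1) to discard $\bar x$, and the last claim of Theorem 4.1 to replace $z^{3L-1}$ by $\hat z$. This gives
$$x^\top(1-T)\hat z\approx\sum\frac{\nabla x_i}{b_it_i}.$$

On $[q_{(i)},q_{(i+1)}]$ we have $nb_ig=1+O(1/j_i)$. So $\nabla x_i/b_i$ equals $n\int\psi_k'\,dG$ over that interval, up to $O(1/j_i)$. Since $1/t=1-(t-1)+(t-1)^2/t$,
$$x^\top(1-T)\hat z\approx nE\psi_k'-nE(\psi_k'\tilde\delta').\tag{7.3}$$

*Step 3: expansion of the left side.* Recall that $(1-T)Z=r-\Delta+(\phi^*-\bar\phi)$. The last vector has Euclidean norm $o_P(1)$, so it is negligible against bounded vectors. By Theorem 4.2(b) and (c), and the independence of $\Delta_a$ and $\mathcal D_a$,
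$$x^\top\Delta\approx\psi_k(Z)^\top\Delta\approx m\sum_a\langle\psi_k,\Delta_a\rangle\approx\sum\pi(\mathbf X_l)r_l .$$

The point $z_0$ lies between $q_l$ and $Z_l$ for at most $|N(z_0)|+2=O_P(n^{1/2})$ indices. Also $\max|r_l|=O_P\{(\log n)^{1/2}\}$. Taylor's formula therefore gives
$$x^\top r=\sum r_l\{\psi_k(Z_l)+\psi_k'(Z_l)(q_l-Z_l)\}+O_P(n^{1/4}\log n).$$

Next, $E\|Q_a\psi_k(Z)-\pi\|^2\lesssim k/n\lesssim\tau^2$. By Theorem 4.2(a), uniformly in $u\in\mathbb R^n$,
$$\psi_k(Z)^\top Tu=m\sum_a\langle Q_a\psi_k(Z),F_au\rangle=\pi^\top u+O_P(\tau n^{1/2})|u| .$$
Taking $u=\hat z-Z$ gives $x^\top(1-T)(\hat z-Z)\approx V^\top\delta+V^\top(q-Z)$.

Now $V^\top\delta=\sum b_i(t_i-1)S_i(V)$, while $nE(V\tilde\delta)=\int\tilde\delta'(z)\,nE(V\chi_z)\,dz$. By (6.10), Lemma 6.2, (6.6) and the Cauchy–Schwarz inequality, these differ by
$$\Big\{\sum(t_i-1)^2\Big\}^{1/2}O_P\{(\log\log n)^{1/2}\}\approx0 .$$
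Collecting terms,
$$x^\top(1-T)\hat z\approx\sum r_lV_l+\sum W_l(q_l-Z_l)+nE(V\tilde\delta).\tag{7.4}$$

*Step 4: the rank term.* Given all the $Z_l$, the sum $\sum\{W_l-\omega(Z_l)\}(q_l-Z_l)$ has mean zero and variance $O(|q-Z|^2)$. So it is negligible. We claim that
$$\sum\omega(Z_l)(q_l-Z_l)\approx\int\omega N\,dz=-\sum\{\Lambda(Z_l)-E\Lambda\}.\tag{7.5}$$

If $\omega$ is replaced by a fixed smooth function of compact support, this follows from Taylor's formula and (4.1), applied to a primitive. For any bounded $f$, use (6.8) and condition on $Z_l$. On the event (6.5), both $\sum|f(Z_l)||q_l-Z_l|$ and $\int|fN|$ have expectation at most
$$Cn^{1/2}\int|f|\Theta^{1/2}dz.$$
As $k\to\infty$, the functions $\omega$ are bounded and converge in $L^2(G)$. So they converge in $L^1(\Theta^{1/2}dz)$, and approximation proves (7.5).

*Step 5: conclusion.* Combine (7.2)–(7.5) with the equation for $\psi_k$ at $f=\tilde\delta$. Since $nE\tilde\delta\approx0$ by (4.1),
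$$n\tilde\delta(z_0)\approx\sum\{\psi_k'(Z_l)-r_lV_l-Z_l\}-N(z_0)/g(z_0).$$

Let $i=nG_n(z_0)$, so that $\hat h(y_0)=q_{(i)}-\bar q+\tilde\delta(q_{(i)})$. We have $n(q_{(i)}-z_0)\approx N(z_0)/g(z_0)$. The Cauchy–Schwarz inequality gives $\tilde\delta(q_{(i)})-\tilde\delta(z_0)=O_P(n^{-3/4}\log\log n)$. Hence
$$n\{\hat h(y_0)-z_0\}\approx\sum\{\psi_k'(Z_l)-r_lV_l-Z_l\}.$$
The summands are centered, because $Er\psi_k=E\psi_k'$ by (2.1) and $Er\pi=0$. By Step 1 they converge in $L^2$ to the summands of the theorem. □

## 8. Proof of Theorem 3.3

Fix a smooth function $\beta\ne0$, supported in $(0,\frac12)$, with $\int\beta=0$ and with sufficiently small $C^{p'+1}$ norm. Let $\Phi$ be the standard normal law.

**The first bound.** For $1\le l\le\log n$ let $I_l=[\sqrt l,\sqrt{l+1}]$. Put
$$\sigma_l=c\{n\Phi(I_l)\}^{-1/2},\qquad f_l(y)=\sigma_l|I_l|\,\beta\{(y-\sqrt l)/|I_l|\}.$$
Then $\max\sigma_l\to0$. For $\theta_l\in\{0,1\}$ let $h_\theta(y)=y+\sum\theta_lf_l(y)$. Let $h_\theta(Y)$ be standard normal, and let $\mathbf X$ be uniform and independent of $Y$. This law is in $\mathcal P_p$, and $h^*=h_\theta$ by Theorem 2.2(b).

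On $I_l$ the density of $Y$ is $1+O(\sigma_l)$ times the normal density. Laws differing in one coordinate of $\theta$ therefore have squared Hellinger distance $O(c^2/n)$. For small $c$, their $n$-fold products are within $\frac12$ in total variation. Also
$$\Sigma:=\sum_l\int f_l^2\,d\Phi\asymp\sum_l\frac1{nl}\asymp\frac{\log\log n}n .$$

Given $\tilde h$, let $h_{\hat\theta}$ be the nearest $h_\theta$ in $L^2(\Phi)$. Under the uniform prior, each $\hat\theta_l$ is wrong with probability at least $\frac14$. So $\int(h_{\hat\theta}-h_\theta)^2d\Phi$ has mean at least $\Sigma/4$. As it is at most $\Sigma$, it is at least $\Sigma/8$ with probability at least $\frac18$. The triangle inequality gives the first bound.

**The second bound.** In this part put $M=\lceil2(\log n)^{1/2}\rceil$ and $k=\lceil ne^M\rceil$. Let
$$A_1(y)=-\sqrt2\cos\pi y,\qquad A_2(y)=\sqrt2\cos2\pi y,\qquad a_0=\Phi^{-1}.$$
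In $L^2(0,1)$ we have $\alpha_0=\langle a_0,A_1\rangle\in(0,1]$ and $\langle a_0,A_2\rangle=0$.

Let $\nu_1,\dots,\nu_k$ be independent binomial $(M,\frac12)$ variables. Put $f_l=\frac12+\nu_l/M$ and $s_l=\pm(-1)^{\nu_l}$, with one sign common to all $l$. The two signs define two priors. At $x=(l-1+w)/k$ and $y\in[0,1]$, let $(X_1,Y)$ have density
$$\begin{cases}f_l+\beta(w)\{k^{-p}A_1(y)+s_lA_2(y)\},&0\le w<\frac12,\\ 2-f_l,&\frac12\le w<1.\end{cases}$$
Let the other predictors be uniform and independent of everything else. Then $Y$ is uniform, and each of the $k$ intervals has probability $1/k$.

*The priors cannot be distinguished.* Condition on the intervals into which the observations of $X_1$ fall. If an interval holds at most $M$ observations, its likelihood is a polynomial of degree at most $M$ in $(f_l,s_l)$. Terms even in $s_l$ do not depend on the sign. Terms odd in $s_l$ have prior mean zero, since $E(-1)^{\nu_l}f_l^j=0$ for $j<M$.

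So the two mixtures agree unless some interval holds more than $M$ observations. That event has probability at most $n(n/k)^M\le n^{-3}$.

*The laws belong to $\mathcal P_p$.* For centered $a$,
$$P_{\mathbf X}a=\beta(w)\{k^{-p}\langle a,A_1\rangle+s_l\langle a,A_2\rangle\}/f_l.\tag{8.1}$$
Since $\beta$ is small, Assumptions 1 and 2 hold, with $\lambda_1\le\frac12$. Put
$$\Gamma_1=k^{-2p-1}\Big(\int\beta^2\Big)\sum_l1/f_l,\qquad \Gamma_2=k^{-p-1}\Big(\int\beta^2\Big)\sum_ls_l/f_l .$$

Write $J_1(a)=J_0(a)-\frac12\|P_{\mathbf X}a\|^2$, where $J_0(a)=J(a,0)$. By (2.3), $J_0(a_0+\delta)-J_0(a_0)\ge\frac12\|\delta\|^2$. Hence
$$J_1(a_0+\delta)-J_1(a_0)\ge\tfrac14\|\delta\|^2-\alpha_0\Gamma_1\langle\delta,A_1\rangle-\alpha_0\Gamma_2\langle\delta,A_2\rangle.\tag{8.2}$$
At the minimizer $h^*=a_0+\delta$ the left side is at most zero. So $\|\delta\|\le4(\Gamma_1+|\Gamma_2|)\le k^{-p}$. By (8.1), $\phi_1^*$ is a sum of disjoint rescaled copies of $\beta$ with coefficients $O(k^{-p})$, and the other $\phi_j^*$ vanish. Assumption 3 follows.

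*The targets are separated.* Since $a_0'$ is bounded below and $a_0$ minimizes $J_0$, for small $t$,
$$J_1(a_0+tA_2)-J_1(a_0)\le Ct^2-\alpha_0\Gamma_2t .$$
Thus $J_1(h^*)-J_1(a_0)\le-c\Gamma_2^2$. Together with (8.2), this gives
$$\alpha_0\Gamma_2\langle h^*,A_2\rangle\ge c\Gamma_2^2-\Gamma_1^2.\tag{8.3}$$

The formula for the $M$th difference of $1/x$ gives
$$\vartheta:=E\frac{(-1)^{\nu_l}}{f_l}=\frac{2^{-M}M!\,M^{-M}}{\prod_{j=0}^M(\frac12+j/M)}\ge\tfrac23(3e)^{-M}.$$
Both $k^{-1/2}$ and $k^{-p}$ are $o(\vartheta)$. So, with prior probability tending to one, $\pm\Gamma_2\ge ck^{-p}\vartheta$ and $\Gamma_1=o(|\Gamma_2|)$. By (8.3),
$$\pm\langle h^*,A_2\rangle\ge ck^{-p}\vartheta\ge cn^{-p}e^{-C\sqrt{\log n}}.$$

The sign of $\langle\tilde h,A_2\rangle$ is a test between the two mixtures. Under one of them it errs with probability at least $\frac12-o(1)$. Since $|\langle\tilde h-h^*,A_2\rangle|\le\|\tilde h-h^*\|$, the second bound follows. □
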